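# Exact Dimension Correction for All but Finitely Many Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of a graphical model with hidden variables is measured by its effective dimension. Kočka & Zhang (2002) reduced its computation for hierarchical latent class (HLC) models to the case of latent class (LC) models, for which they gave an upper bound. We determine the effective dimension of all but finitely many LC models, with no restriction on the number of variables or on their cardinalities. Outside this finite set the upper bound is exact, except for two known families in which it is too large by one. In geometric terms, the conjecture of Abo, Ottaviani & Peterson on secant varieties of Segre varieties has at most finitely many counterexamples. As consequences we obtain the generic rank of complex tensors in all but finitely many formats, and the existence of a deterministic polynomial time algorithm for the effective dimension of regular HLC models.

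## 1 INTRODUCTION

Scores for selecting among graphical models charge each model for its parameters. With hidden variables, some parameters may have no effect on the observed distribution. Geiger *et al.* (1996) therefore proposed to charge for the *effective dimension*, the generic rank of the Jacobian of the parametrization.

Kočka & Zhang (2002) expressed the effective dimension of an HLC model through those of its local LC models. For LC models they gave an upper bound $db$. It was exact in all their computations except for the models 4:3,3,3 and 3:2,2,2,2. Whether it is exact in general remained open.

The question is also an old one in algebraic geometry, because the effective dimension of an LC model is the dimension of a secant variety of a Segre variety (Geiger *et al.* 2001). Abo, Ottaviani & Peterson (2009) conjectured a complete list of the models whose dimension is smaller than a parameter count predicts. It consists of the *unbalanced* models, two infinite families that begin with the two models above, and the model 5:3,4,4.

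The conjecture is known for three variables of equal cardinality (Strassen 1983, Lickteig 1985), for binary variables (Catalisano *et al.* 2011), and for unbalanced models and models with at most six classes (Catalisano *et al.* 2002, Abo *et al.* 2009). Vannieuwenhoven *et al.* (2015) tested it by a randomized computation for up to 55000 observed states. For arbitrary cardinalities, Blomenhofer & Casarotti (2023) proved it when the number of classes avoids an interval around the point where the model should become complete. That interval grows with the cardinalities.

In this paper we prove the conjecture for all but finitely many LC models. A single finite set of possible exceptions serves for all numbers of variables, all cardinalities and all numbers of classes. We do not determine this set, so the full conjecture remains open.

The proof has three parts. When two variables are much larger than the others, we use vector bundles on an elliptic curve. The description of tangent spaces by elementary modifications follows Choe & Hitching (2010), who treated Segre bundles over a curve. The new difficulty lies in the directions normal to the curve. When one variable is nearly large enough to make the model unbalanced, we show that certain projected tangent spaces behave like general subspaces, and count in the manner of Schofield (1992). In the remaining case we use the slicing method of Strassen (1983), Bürgisser *et al.* (1997) and Abo *et al.* (2009). We remove its rounding losses by passing a prescribed number of conditions from each slice to the next.

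## 2 BASIC CONCEPTS

In this section we fix notation, translate the problem into linear algebra and list the known results that we use.

### 2.1 LC MODELS AND THEIR DIMENSIONS

The LC model $r:n_1,\dots,n_k$ has a hidden variable with $r$ states and $k\ge2$ observed variables that are independent given it. We order their cardinalities as $2\le n_1\le\dots\le n_k$ and call this list the *format*. Throughout,

$$c=n_k,\quad b=n_{k-1},\quad a=\prod_{i\le k-2}n_i,\quad \alpha=\sum_{i\le k-2}(n_i-1),$$

$$P=ab,\quad N=Pc,\quad d=\alpha+b-1,\quad D=c+d.$$

The standard dimension is $ds=rD-1$ and the complete dimension is $dc=N-1$. The effective dimension is denoted by $de$. A model is *defective* if $de<\min(ds,dc)$. The bound $db$ is the minimum of $ds$, $dc$ and the effective dimensions of the models obtained by merging the observed variables into two joint variables.

### 2.2 TANGENT SPACES

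The generic rank of the Jacobian is the same over $\mathbb R$ and $\mathbb C$, so we work over $\mathbb C$. Let $A,B,C$ have dimensions $a,b,c$ and put $V=A\otimes B$. Let $Y\subset\mathbb P(A)$ be the Segre variety of the first $k-2$ factors. Let $X=Y\times\mathbb P(B)\subset\mathbb P(V)$, so that $\dim X=d$. We represent points by vectors and use affine tangent spaces.

Take general $x_j=y_j\otimes u_j\in X$ and $w_j\in C$ for $j\le r$. Let $T_j$ be the tangent space of $X$ at $x_j$. By Terracini's lemma,

$$de+1=\dim\sum_{j}(T_j\otimes w_j+x_j\otimes C).$$

We write $\Sigma$ for the annihilator of this sum. The model is nondefective if and only if $\dim\Sigma\le\max(0,N-rD)$.

We use three classical facts freely. Specializing the points, or passing to a limit of the spans, gives a lower bound on $de$. A general point of an irreducible variety that spans a space lies outside any given proper subspace. For such a variety, a general subspace of codimension at most the dimension of the variety is spanned by points of the variety.

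### 2.3 KNOWN RESULTS

We call the models $(3b-1)/2:3,b,b$ with $b$ odd and $2b-1:2,2,b,b$ *exceptional*.

THEOREM 1 *(Strassen 1983, Abo et al. 2009)*
*Exceptional models have $de=\min(ds,dc)-1$.*

THEOREM 2 *(Catalisano et al. 2011)*
*An LC model with at least five observed variables, all binary, is nondefective.*

THEOREM 3 *(Blomenhofer & Casarotti 2023, from their Theorem 3.4)*
*Let $F$ be a $\delta$-dimensional subspace of a tensor product of dimension at least $(m+\delta)\delta$. Then $m$ general translates of $F$ under the product of the general linear groups are linearly independent.*

## 3 DIMENSION OF LC MODELS

In this section we state the main result and reduce it to three cases.

THEOREM 4
*The following holds for all but finitely many LC models.*

1. *If $P-d<r<\min(c,P)$, then $de=r(P+c-r)-1$.*
2. *If the model is exceptional, then $de=\min(ds,dc)-1$.*
3. *Otherwise $de=\min(ds,dc)$.*

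The first case is the unbalanced one. It is covered by the next lemma, which is well known.

LEMMA 3.1
*If $r\le\min(c,P-d)$, then $de=ds$. If $r\ge P-d$, then $de$ equals the effective dimension of the model $r:P,c$.*

**Proof:** In the first case the $w_j$ are independent, and each $T_j$ is independent of the other $r-1$ points. Thus the sum in Section 2.2 has dimension $rD$. In the second case a general subspace of $V$ of dimension $\min(r,P)$ is spanned by points of $X$. Thus a general $P\times c$ matrix of rank at most $r$ is a sum of $r$ terms $x_j\otimes w_j$. □

We call a model *critical* if $c<r<P-d$ and $|N-rD|<2D$. A critical model has $a\ge3$. We put

$$q=P-r,\qquad h=q-d\ge1,\qquad\rho=r/c,$$

so that $N-rD=cq-rd$.

A format is *long* if $b\le d/40$, and then we put $\omega=d^3$. It is *short* if $b>d/40$ and $a\ge d^{1/7}$, and then we put $\omega=(\log d)^3$.

THEOREM 5
*A critical model with $b\ge(6a)^6$ is nondefective unless it is exceptional.*

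THEOREM 6
*For large $d$, a critical model of long or short format with $q\le\omega d$ is nondefective.*

THEOREM 7
*For large $d$, a critical model of long or short format with $q>\omega d$ is nondefective.*

Here "large" means larger than an absolute constant. The symbols $O$ and $o$ refer to $d\to\infty$ and are uniform in the model.

**Proof of Theorem 4:** Lemma 3.1 leaves only the models with $c<r<P-d$. There are finitely many of them for each $d$, so let $d$ be large. A format with $b<(6a)^6$ is then long or short. By Theorems 5–7 and Lemma 3.1, every nonexceptional model of the given format with $|r-N/D|<2$ is nondefective.

Independence of the tangent spaces persists when $r$ decreases, and spanning persists when $r$ increases. Exceptional models have $|r-N/D|<1$, so both neighbouring values of $r$ are covered. Theorem 1 completes the proof. □

## 4 TWO LARGE VARIABLES

In this section we prove Theorem 5. The model is critical and nonexceptional, and $b\ge(6a)^6$. Put

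$$n=\alpha-1,\qquad\kappa=r/b,\qquad\chi=N-r(b+c)=bc(a-\kappa-\rho).$$

Then $1\le n\le a-2$ and $N-rD=\chi-rn$. Criticality gives $\kappa\ge a/2-0.01$. Since $r<(a-1)b$ and $D<ab$, it also gives $\chi\le a^2b$.

### 4.1 BUNDLES ON AN ELLIPTIC CURVE

For sheaves on an elliptic curve we write $\mathrm{Ext}$ for $\mathrm{Ext}^1$, and $\hom$ and $\mathrm{ext}$ for dimensions. The space $\mathrm{Ext}(\mathcal A,\mathcal B)$ is dual to $\mathrm{Hom}(\mathcal B,\mathcal A)$, and

$$\langle\mathcal A,\mathcal B\rangle:=\mathrm{rk}\,\mathcal A\deg\mathcal B-\mathrm{rk}\,\mathcal B\deg\mathcal A=\hom(\mathcal A,\mathcal B)-\mathrm{ext}(\mathcal A,\mathcal B).$$

We use the classification of Atiyah (1957). An indecomposable bundle is semistable. It is an iterated self-extension of one stable bundle, its *type*, which maps to it uniquely up to a scalar. The indecomposable bundles of given rank and degree form a one-parameter family, with finitely many members of each determinant. If rank and degree are coprime, they are stable and determined by their determinant. Semistable bundles of slope greater than one are globally generated. The *slopes* of a bundle are those of its indecomposable summands.

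A bundle with $p$ indecomposable summands thus depends on $p$ parameters, and its automorphism group has dimension at least $p$. To bound the dimension of a family of subsheaves, it is therefore enough to bound the dimension of the embeddings of each fixed bundle. The bound improves by one if the determinant is prescribed.

LEMMA 4.1
*There is an elliptic curve $E\subset Y$ such that $A^*\cong H^0(L)$, where $L=\mathcal O_E(1)$.*

**Proof:** Map $E$ to the first factor by a complete linear system. Suppose some factors have been treated, giving a line bundle $L'$, and the next has cardinality $p$. Take line bundles $K_1,\dots,K_{p-1}$ of degree $\deg L'$, none isomorphic to $L'$, and two general sections of each. The bidiagonal matrix of these sections gives an exact sequence

$$0\to\bigoplus K_i^{-1}\to\mathcal O^p\to M\to0$$

with $M$ a line bundle. The bundles $K_i^{-1}L'$ have no cohomology, so $\mathbb C^p\otimes H^0(L')\cong H^0(ML')$. Map $E$ to the next factor by $M$. The final bundle has degree $a\ge3$ and embeds $E$. □

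For $y\in E$, the forms vanishing on the tangent space of $Y$ at $y$ have codimension $n$ in $H^0(L(-2y))$. Let $\Xi_y\subset H^0(L(-2y))^*$ be their annihilator.

We place the $y_j$ at general points of $E$ and put $Z=\sum y_j$. Given a bundle $\mathcal V$ and nonzero $v_j\in\mathcal V_{y_j}$, let $\mathcal V[v]$ be the sheaf of sections with at most a simple pole at each $y_j$, in the direction $v_j$.

For general $(Z,w)$ the bundle $(C\otimes\mathcal O)[w]$ is semistable. Indeed, a semistable bundle of rank $c$ and degree $r$ is globally generated. By Bertini's theorem, a general map to it from $C\otimes\mathcal O$ degenerates along a reduced divisor. This gives one example, and semistability is an open condition. Thus

$$\mathcal F=(C\otimes\mathcal O)[w]^*\otimes L$$

is semistable of rank $c$ and slope $a-\rho$. Each $w_j$ induces a map $\psi_j:\mathcal F\to L(-y_j)$.

The trilinear forms $H$ with $H(y_j,\cdot,w_j)=0$ for all $j$ are the maps $H:B\otimes\mathcal O\to\mathcal F$. Such a map lies in $\Sigma$ exactly when each section $H(u_j)$ of $\mathcal F$ vanishes at $y_j$ and

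$$\xi(\psi_jH(u_j))=0\quad\text{for all }\xi\in\Xi_{y_j}\text{ and all }j.\tag{1}$$

### 4.2 A DEGENERATION

By Bertrand's postulate there are two primes in $(b/24,b/6]$. Their product exceeds $r-b$, so one of them, $g$, does not divide $r-b$. Write $b=\beta_1+\dots+\beta_g$ with $6\le\beta_t\le24$. Take line bundles $\mathcal K_t$ of degree $-\beta_t$ and put

$$B_t=H^0(\mathcal K_t^{-1})^*,\qquad\mathcal I_t=(B_t\otimes\mathcal O)/\mathcal K_t.$$

The bundle $\mathcal I_t$ is globally generated and has no trivial quotient. Hence each of its quotient bundles has degree greater than its rank. It follows that $\mathcal I_t$ is stable, of slope $\beta_t/(\beta_t-1)\le6/5$. A nonzero $u\in(\mathcal K_t)_y$ defines a subbundle $\mathcal O(y)\subset\mathcal I_t$. The quotient is the same construction for $\mathcal K_t(y)$, so it is stable of slope at most $5/4$.

Identify $B$ with $\bigoplus B_t$, and put $\mathcal K=\bigoplus\mathcal K_t$ and $\mathcal I=\bigoplus\mathcal I_t$. Let $\mathcal Q$ be the stable bundle of rank $g$ with determinant $(\det\mathcal K)(Z)$. Its slope is $(r-b)/g\ge6(\kappa-1)>a-1$, so $\mathrm{Hom}(\mathcal Q,\mathcal F)=0$. Each $\eta\in\mathrm{Ext}(\mathcal Q,\mathcal I)$ defines an extension

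$$0\to\mathcal I\to\mathcal E\to\mathcal Q\to0,$$

where $\mathcal E$ has rank $b$, slope $\kappa$ and determinant $\mathcal O(Z)$.

LEMMA 4.2
*Let $(Z,w)$ be general, and let $\eta$ and nonzero $u_j\in\mathcal K_{y_j}$ be arbitrary. Let $\Sigma_0$ be the space of maps $H:\mathcal E\to\mathcal F$ satisfying (1). Then the generic value of $\dim\Sigma$ is at most $\dim\Sigma_0$.*

**Proof:** By semicontinuity we may take $u$ general in $\prod\mathcal K_{y_j}$. The Bertini argument above then gives $\mathcal K[u]\cong\mathcal Q$. For every bundle $\mathcal V$ we obtain a natural exact sequence

$$\mathrm{Hom}(\mathcal K,\mathcal V)\to\bigoplus_j\mathcal V_{y_j}\to\mathrm{Ext}(\mathcal Q,\mathcal V)\to\mathrm{Ext}(\mathcal K,\mathcal V),$$

whose first map is evaluation at the $u_j$. Since $\mathrm{Ext}(\mathcal K,\mathcal I)=0$, the class $\eta$ is the image of $(v_j(y_j))_j$ for some $v_j\in B$.

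Use the points $u_j+\varepsilon v_j$. Every element $H_0$ of the limit of the spaces $\Sigma$ is the first term of a solution $H_0+\varepsilon H_1+\cdots$. The restriction of $H_0$ to $\mathcal K$ kills each $u_j$ in the fibre at $y_j$. It therefore extends to $\mathcal Q$ and is zero, so $H_0$ factors through $\mathcal I$.

The first order equations say that $H_0(v_j)+H_1(u_j)$ vanishes at $y_j$. The sequence for $\mathcal V=\mathcal F$ now gives $H_0\eta=0$. Thus $H_0$ extends, uniquely, to $\mathcal E$. Condition (1) passes to the limit. □

LEMMA 4.3
*Put $e_0=\mathrm{ext}(\mathcal Q,\mathcal I)$.*

*(a) Let $\mathcal J$ be a bundle with $\mathrm{Hom}(\mathcal Q,\mathcal J)=0$, and fix $f:\mathcal I\to\mathcal J$. The classes $\eta$ for which $f$ extends to a generically surjective map $\mathcal E\to\mathcal J$ form a set of dimension at most $e_0+\langle\mathcal Q,\mathcal J\rangle+1$. The last term can be dropped if the kernel of one such extension is not contained in $\mathcal I$.*

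*(b) For general $\eta$, the bundle $\mathcal E$ is semistable and has no nonzero map to a given stable bundle of slope $\kappa$ and rank at most two.*

**Proof:** (a) The map $\eta\mapsto f\eta\in\mathrm{Ext}(\mathcal Q,\mathcal J)$ has cokernel dual to $\mathrm{Hom}(\mathrm{coker}f,\mathcal Q)$. An extension as in the statement induces a generically surjective map $\mathcal Q\to\mathrm{coker}f$. This embeds $\mathrm{Hom}(\mathrm{coker}f,\mathcal Q)$ in $\mathrm{End}(\mathcal Q)=\mathbb C$. If that space is nonzero, then $\mathcal Q\to\mathrm{coker}f$ is injective, so the kernel of the extension lies in $\mathcal I$.

(b) Consider a proper stable quotient $S$ of $\mathcal E$, of rank $m$ and slope $\mu\le\kappa$. The kernel has slope at least $\kappa$, so it is not contained in $\mathcal I$. Also $\mu>1$, because $\mathcal I\to S$ is nonzero. For fixed $S$, by (a), the pairs consisting of $\eta$ and a surjection up to a scalar have dimension at most

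$$e_0+\langle\mathcal E,S\rangle+\hom(S,\mathcal I)-1.$$

If $\mu>6/5$, then $\hom(S,\mathcal I)=0$. Otherwise $\hom(S,\mathcal I)\le gm\le bm/6$, while $\langle\mathcal E,S\rangle\le-bm/4$. The bound is thus at most $e_0-2$ for $\mu<\kappa$ and at most $e_0-1$ for $\mu=\kappa$. The bundles $S$ lie in finitely many one-parameter families, and both claims follow. □

From now on $\eta$ is general. If $\chi<0$, then $\mathrm{Hom}(\mathcal E,\mathcal F)=0$ and we are done. So let $\chi\ge0$.

Split $\{1,\dots,r\}$ into nonempty groups $J_1,\dots,J_g$ of sizes $s_t\le s:=24a$. For $j\in J_t$ take $u_j\in(\mathcal K_t)_{y_j}$. Put $\rho'=r/(c-s)$. Since $2\rho\le\kappa+\rho\le a$, we have $1\le\rho'\le a$.

### 4.3 THE RANK OF THE NORMAL CONDITIONS

For nonzero $H\in\Sigma_0$, let $\mathcal J\subset\mathcal F$ be the image of $H$, saturated at the points of $Z$ only. Its slopes lie in $[\kappa,a-\rho]$. Let $m\le b$ be its rank and $\mu$ its slope. Define

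$$\nu=\hom(\mathcal J,L(-y))=m(a-1-\mu)\ge1,$$

$$\theta=\langle\mathcal E,\mathcal J\rangle+\langle\mathcal J,\mathcal F\rangle=m\big(b(\mu-\kappa)+c(a-\rho-\mu)\big)\le m\chi/b,$$

$$\gamma=\theta-\max(0,\chi-rn),\qquad\sigma=\gamma/(rn)\le m/b.$$

Maps with such an image depend on about $\theta$ parameters. We have to show that (1) removes more than $\gamma$ of them.

For any $\psi=(\psi_j)\in\bigoplus_{j\in J_t}\mathrm{Hom}(\mathcal J,L(-y_j))$, the equations (1) with $j\in J_t$ are $s_tn$ linear conditions on $\mathrm{Hom}(\mathcal I_t,\mathcal J)$. Let $R_t(\psi)$ be their rank.

LEMMA 4.4
*Let $0\to\mathcal A\to\mathcal X\to L(-y)\to0$ be nonsplit, with $\mathcal A$ stable of slope at most $6/5$. Let $S$ be indecomposable with slope in $[\kappa,a-\rho]$. Let $z$ be the multiplicity of its type among the stable factors of the summands of $\mathcal X$. Then the connecting map $\mathrm{Hom}(S,L(-y))\to\mathrm{Ext}(S,\mathcal A)$ has rank at least $\min(\rho-1,1/4)\,\mathrm{rk}\,S-z$.*

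**Proof:** The rank is $\langle S,L(-y)\rangle-\hom(S,\mathcal X')$, where $\mathcal X'$ is the sum of the summands of $\mathcal X$ whose slope is at least that of $S$. If $\mathcal X'=0$, this is at least $(\rho-1)\,\mathrm{rk}\,S$.

Otherwise $\mathcal X'$ maps onto $L(-y-\Delta)$ for an effective divisor $\Delta$, with kernel $\mathcal A'\subset\mathcal A$. The rank equals

$$\mathrm{rk}\,S\deg\Delta+\langle\mathcal A',S\rangle-\hom(\mathcal X',S).$$

The extension is nonsplit, so $\Delta\ne0$ or $\mathcal A'\ne0$. As $\kappa-6/5\ge1/4$, the first two terms add up to at least $\mathrm{rk}\,S/4$. Finally $\hom(\mathcal X',S)\le z$. □

LEMMA 4.5
*Let $\mathcal J$ be as above, with $\sigma\ge0$. For each $R<s_tn$, the set of $\psi$ with $R_t(\psi)=R$ has codimension greater than $\rho'(\sigma s_tn-R)$.*

**Proof:** We first treat bundles of small rank, where the exceptional models appear. We then reduce the other cases to a rank estimate, which we prove in two ranges of $\kappa$.

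**I.** Suppose $\chi=0$ or $m<b/(24a^3)$. Then $\rho'\sigma s_tn<1$ and $\theta<b/2$. It is enough to show that $R_t$ is not identically zero. Assume that it is, and let $y=y_j$ with $j\in J_t$.

Let $S\subset\mathcal J$ be the type of a summand. Comparing slopes, every map $\mathcal O(y)\to S$ extends to $\mathcal I_t$, and every map $S\to L(-y)$ extends to $\mathcal J$. Hence $\Xi_y$ annihilates the image of

$$\mathrm{Hom}(\mathcal O(y),S)\otimes\mathrm{Hom}(S,L(-y))\to H^0(L(-2y)).$$

A nonzero $\xi\in\Xi_y\subset\mathrm{Ext}(L(-y),\mathcal O(y))$ thus defines an extension $\mathcal X$ of rank two whose connecting map for $S$ vanishes. By Lemma 4.4, $S$ is a stable factor of $\mathcal X$.

If $S$ has rank two, then $S\cong\mathcal X$. Thus $\det S=L$ and $a-2=\hom(S,L(-y))=\hom(S,\mathcal X)=1$.

If $S$ is a line bundle, the multiplication has no zero divisors, so by Hopf's lemma its image has codimension at most one. Thus $n=1$. Since $1<\deg S<a-1$, we get $Y=\mathbb P^1\times\mathbb P^1$ and $\deg S=2$. The image is then spanned by the equation of the tangent plane at $y$, so $S$ is cut out by one of the two rulings.

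In both cases $n=1$, $a\in\{3,4\}$, and $S$ is one of at most two fixed bundles of slope $a/2$. It is a quotient of $\mathcal J$, so $\mathrm{Hom}(\mathcal E,S)\ne0$. By Lemma 4.3(b), $\delta=ab-2r$ is positive. Now

$$2(N-rD)=ab(c-b-1)+\delta(b+c+1).$$

This is at least $b$ unless $c=b$ and $(a,\delta)$ is $(3,1)$ or $(4,2)$, which are the exceptional models. Hence $N-rD>\theta$, contrary to $\sigma\ge0$.

**II.** Now let $\chi>0$ and $m\ge b/(24a^3)\ge1920a^3$. For $\xi\in\bigoplus_{j\in J_t}\Xi_{y_j}$ consider the bilinear form

$$\Phi_\xi(f,\psi)=\sum_j\xi_j(\psi_jf(u_j)),\qquad f\in\mathrm{Hom}(\mathcal I_t,\mathcal J).$$

We claim that if $\xi$ has $\tau\ge1$ nonzero components, then

$$\mathrm{rank}\,\Phi_\xi>\rho'\sigma\tau n.\tag{2}$$

This implies the lemma. On an irreducible component of $\{R_t=R\}$, the $\xi$ with $\Phi_\xi(\cdot,\psi)=0$ form a vector bundle of rank $\ell=s_tn-R$. Let its general element have $\tau$ nonzero components, so that $\ell\le\tau n$. Projecting the bundle to $\xi$, we see that the component has codimension at least

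$$\mathrm{rank}\,\Phi_\xi-(\tau n-\ell)>\rho'\big(\ell-(1-\sigma)\tau n\big)\ge\rho'(\sigma s_tn-R).$$

To prove (2), form the extension $0\to\mathcal I_t\to\mathcal X\to\bigoplus_{\xi_j\neq0}L(-y_j)\to0$ with components $u_j\xi_j$. They are nonzero because $\mathrm{Hom}(L(-y_j),\mathcal I_t/\mathcal O(y_j))=0$. By Serre duality, $\Phi_\xi$ is the connecting map of this extension for $\mathcal J$. Thus $\mathrm{rank}\,\Phi_\xi=\tau\nu-\hom(\mathcal J,\mathcal X)$.

**III.** Suppose $a-1-\kappa\ge1/(32a)$. Then $\rho-1=a-1-\kappa-\chi/(bc)\ge1/(40a)$. We restrict $\Phi_\xi$ to one $\psi_j$ with $\xi_j\ne0$, and apply Lemma 4.4 to each summand of $\mathcal J$.

If $p$ summands have type $S$, then $S^p$ embeds in $\mathcal F$ and $\mathcal E$ maps generically onto $S^p$. Hence $p\le\min(\hom(S,\mathcal F),\hom(\mathcal E,S))$. Since $\chi>0$, one of these two numbers is given by $\langle\,,\rangle$. It is at most $(\chi/b)\,\mathrm{rk}\,S\le a^2\,\mathrm{rk}\,S$. The extension has rank at most 24, so the numbers $z$ add up to at most $24a^2$. Therefore

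$$\mathrm{rank}\,\Phi_\xi\ge\frac m{40a}-24a^2\ge\frac m{80a}>\frac{24a^3m}b\ge\rho'\sigma\tau n.$$

**IV.** Suppose $a-1-\kappa=(n+h)/b<1/(32a)$. The bundle $\mathcal X$ has rank less than $32a$. A stable subsheaf of slope at least $\kappa$ would thus have slope at least $a-1$. It would map isomorphically to one $L(-y_j)$ and by zero to the others, and so split that component. Hence $\mathrm{Hom}(\mathcal J,\mathcal X)=0$ and $\mathrm{rank}\,\Phi_\xi=\tau\nu$. It remains to check that $\gamma<(c-s)\nu$.

With $e=r-c$ we have

$$\theta=(c-b)\nu+m(n+h-e),\qquad N-rD=(a-1)bh-eb-(h+e)(n+h).$$

If $e\ge n+h$, then $\gamma\le(c-b)\nu$. Otherwise

$$\gamma-(c-b)\nu\le b\big(n-(a-2)h\big)+2(n+h)^2\le b(1-h)+\frac{bh}{16}\le\frac b{16}.$$

Both bounds suffice, because $b/16<(b-s)\nu$. □

### 4.4 THE DIMENSION COUNT

**Proof of Theorem 5:** Let $\Pi$ be the variety of general triples $(Z,w,\eta)$. Its dimension is $r+rc+e_0$. Stratify the pairs consisting of a point of $\Pi$ and a nonzero $H\in\Sigma_0$ by the rank and degree of $\mathcal J$ and by the numbers $R_t$. We show that every stratum has dimension at most $\dim\Pi+\max(0,N-rD)$. The theorem then follows from Lemma 4.2.

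**I.** Fix $(Z,w,\mathcal J\subset\mathcal F)$ and put $R=\sum R_t$. The map $H$ is determined by its restriction to $\mathcal I$, which lies in a space of dimension $\langle\mathcal I,\mathcal J\rangle-R$. By Lemma 4.3(a), the pairs $(\eta,H)$ have dimension at most

$$e_0+\langle\mathcal E,\mathcal J\rangle-R+1.$$

**II.** Next we count the triples $(Z,w,\mathcal J\subset\mathcal F)$. Choose any set $G$ of $c$ indices. The pairs $(y_j,w_j)$ with $j\in G$ take $c+c^2$ parameters. These $w_j$ form a basis. So the embedding of a fixed $\mathcal J$ in $C^*\otimes L$ is determined by the $\psi_j|_{\mathcal J}$ with $j\in G$, which take $c\nu$ parameters.

This embedding has rank $m$ outside a finite set. It has rank at least $m-1$ at each $y_j$, because $\mathcal J$ is saturated in $\mathcal F$ there. The vector $w_j$ annihilates its image at $y_j$. Thus each of the other pairs $(y_j,w_j)$ takes at most $c-m+1$ parameters. The total is $r+rc+\langle\mathcal J,\mathcal F\rangle$.

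From this we may subtract the sum $\Gamma$ of the codimensions in Lemma 4.5, taken over groups contained in $G$. The stratum therefore has dimension at most

$$\dim\Pi+\theta+1-R-\Gamma.$$

It is enough to have $R+\Gamma>\gamma$, so we may assume $\sigma\ge0$.

Put $\delta_t=\sigma s_tn-R_t$, and call a group *deficient* if $R_t<s_tn$ and $\delta_t\ge0$. If there are deficient groups, put them into $G$ in decreasing order of $\delta_t/s_t$ for as long as they fit. Either all fit, or those chosen contain more than $c-s$ indices. So the chosen groups carry at least the fraction $1/\rho'$ of the sum of $\delta_t$ over all deficient groups. By Lemma 4.5, $\Gamma$ exceeds that sum, which is at least $\gamma-R$.

If no group is deficient, then $R>\gamma$, unless $\sigma=1$ and $R=rn$.

**III.** In this last case $m=b$ and $\theta=\chi\ge rn$. We need to save one parameter. It is enough to show that, for fixed general $(Z,w)$, the possible $\mathcal J$ form a family of dimension less than $\langle\mathcal J,\mathcal F\rangle$.

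If $c>b$, then $\theta=\chi$ forces $\mu=\kappa$, so $\mathcal J\cong\mathcal E$. Thus $\hom(\mathcal J,\mathcal F)=\langle\mathcal J,\mathcal F\rangle$ and the determinant of $\mathcal J$ is prescribed. This gives the saving.

If $c=b$, then $\det\mathcal J=\mathcal O(Z+Z')$ with $Z'$ effective, of bounded degree and supported on $Z$. This leaves finitely many determinants. None equals $\det\mathcal F=L^b(-Z)$, because $Z$ is general, so $\mathcal J$ has positive colength in $\mathcal F$. The subsheaves of that colength form an irreducible variety of dimension $\langle\mathcal J,\mathcal F\rangle$, on which the determinant is not constant. □

## 5 NEARLY UNBALANCED MODELS

In this section we prove Theorem 6. Put $U=V/\langle x_1,\dots,x_r\rangle$, of dimension $q$. The image $W_j\subset U$ of $T_j$ has dimension $d$, and its annihilator $W_j^\perp$ has dimension $h$. The space $\Sigma$ consists of the linear maps $H:C\to U^*$ with $H(w_j)\in W_j^\perp$ for all $j$. We use the freedom in most of the points to control the first

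$$t=\lceil12q^2/(dh)\rceil$$

of the $W_j$. Note that $t\le120\omega+1$ if $h>q/10$, and $t=O(d)$ otherwise.

### 5.1 INDEPENDENT BLOCKS

Fix general $x_1,\dots,x_t$. For $J\subset\{1,\dots,t\}$ put $S_J=\langle x_1,\dots,x_t\rangle+\sum_{j\in J}T_j$. A bar denotes the image modulo $\langle x_1,\dots,x_t\rangle$.

LEMMA 5.1
*We have $\omega^2d=o(P)$. Moreover there is a decomposition $V=\Lambda\oplus V_1\oplus\dots\oplus V_p$ such that the following hold for every $J$ with $|J|\le200\omega$.*

*(a) $\Lambda$ is spanned by points of $X$, each $V_i$ is the span of an irreducible $X_i\subset X$, and $\sum(\dim X_i-1)\ge q+t$.*

*(b) The projection of $S_J$ to each $V_i$ is injective.*

*(c) For $k\ge4$ the $\bar T_j$ with $j\in J$ are independent. For $k=3$ they are spanned by subsets of one basis of $\bar S_J$. Any two of these subsets share two vectors, and no three share any.*

**Proof:** Write $X=Y_0\times Y_1$, where the two factors span $A_0$ and $B_0$. For a short format take $Y_0=Y$. For a long format divide the factors so that $d/4\le\dim Y_1\le d/2$. Both spans then have dimension at least $(d/40)^{10}$, since $x^{1/(x-1)}$ is decreasing. In either case $\omega^2=o(\dim A_0)$, $\omega=o(\dim B_0)$ and $\dim Y_1\ge d/41$. This gives the first claim.

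A *box* is a product of sets of basis vectors, one set for each factor. Repeated bisection divides a box of size at least $M$ into boxes with sizes in $[M,3M)$.

If $k\ge4$, start from the box of $Y_0$ that omits the first basis vector in two of the factors. It has at least a quarter of the full size, and its span misses the tangent space at the first coordinate point. Choose $p$ of its pieces, and let $X_i$ be the product of $Y_1$ with the Segre variety of the $i$th piece. If $k=3$, take any $p$ disjoint boxes of size $M$, and use half of the basis of $B$ in place of $Y_1$. Always $\dim X_i\ge d/100$. With suitable $p,M=O(\omega)$ we obtain the inequality in (a) and $\dim V_i\ge\dim S_J$. The chosen boxes span a subspace $A_1\subset A_0$ of dimension $o(\dim A_0)$.

Let $k\ge4$ and write $x_j=z_j\otimes v_j$ with $z_j\in Y_0$. Since $\dim Y_0\le\frac12\dim A_0$, the tangent space of $Y_0$ at $z_j$ is independent of $A_1$ and of the other $z_i$ with $i\in J$. The $v_j$ with $j\in J$ are independent too. Consider a relation among the $T_j$ modulo $A_1\otimes B_0$. Reducing the first factor modulo $A_1+\langle z_j:j\in J\rangle$ shows that its $j$th term lies in $z_j\otimes B_0$. Hence every term is zero.

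For $k=3$ we have $T_j=y_j\otimes B+A\otimes u_j$. The $y_j$ and the $u_j$ with $j\in J$ are independent modulo the chosen subspaces of $A$ and $B$. The shared basis vectors are $y_i\otimes u_j$ and $y_j\otimes u_i$.

In both cases $\sum_JT_j$ misses $\sum V_i$. There is room to add the other general points $x_j$ independently. This gives (c) and $S_J\cap\sum V_i=0$. Finally let $\Lambda$ be a complement of $\sum V_i$ spanned by general points. It misses each $S_J+\sum_{i'\ne i}V_{i'}$, because $\dim S_J\le\dim V_i$. This gives (b). □

### 5.2 SUBSPACES MEETING THE ANNIHILATORS

LEMMA 5.2
*Let $x_1,\dots,x_r$ be general. If $I\subset U^*$ has dimension $m$ and $\dim(I\cap W_j^\perp)=i$ for all $j\le t$, then*

$$3m(q-m)\ge t\,i\,(d-m+i).$$

**Proof:** We first describe a supply of limits of the tuple $(W_1,\dots,W_t)$. We then identify the general tuple and count.

**I.** Assign $q+t$ indices to the blocks, at most $\dim X_l$ of them to $V_l$, so that $2\nu-1$ and $2\nu$ always share a block. Call $f=(f_1,\dots,f_q)$ *admissible* if each $f_\nu$ is a linear form that factors through the projection to its block and vanishes at $x_1,\dots,x_t$. By Lemma 5.1(b), each $f_\nu$ can be prescribed freely on one $\bar S_J$.

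Let $f$ be admissible and linearly independent. Add $t$ forms dual to $x_1,\dots,x_t$, in their assigned blocks, and perturb all $q+t$ forms generally within their blocks. The common kernel is the sum of $\Lambda$ and general subspaces of the $V_l$ of codimension at most $\dim X_l$. So it is spanned by $r-t$ points of $X$. Hence $\ker f$ is a limit of spans $\langle x_1,\dots,x_r\rangle$.

Identify $U$ with $\mathbb C^q$ in all possible ways. Then the tuples $(W_1,\dots,W_t)$ form an irreducible family. We have shown that its closure contains $(f(T_1),\dots,f(T_t))$ whenever these spaces have dimension $d$.

**II.** Let $h>q/10$. Then $J=\{1,\dots,t\}$ is allowed. So the general tuple is the image of $(\bar T_j)$ under a general linear map $\bar S_J\to\mathbb C^q$. For $k\ge4$ it is a tuple of general subspaces.

For $k=3$ the $t(t-1)<q$ shared basis vectors remain independent. Let $E_j\subset W_j$ be the span of those that belong to $j$. Given the $E_j$, each $W_j$ is an independently chosen general subspace containing $E_j$.

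**III.** Let $h\le q/10$. We show that the $W_j$ with $j\le t$ are general subspaces for every $k$. Regard $f$ as a map $\mathbb C^q\to V^*$. Given $h$-dimensional subspaces $M_j\subset\mathbb C^q$, impose on admissible $f$ the $thd$ linear conditions that $f(M_j)$ vanishes on $T_j$.

We first choose special $M_j$. Arrange the $\lfloor q/2\rfloor$ coordinate planes $\{2\nu-1,2\nu\}$ in a cycle. Going round it, give each $j$ in turn the next $h$ planes. The set $J_\nu$ of indices that receive plane $\nu$ has at most 29 elements. Choose distinct lines in this plane for the $j\in J_\nu$, and let $M_j$ be the sum of its $h$ lines. The conditions separate over the planes. They are independent by Lemma 5.1(c), since each basis vector is paired with at most two distinct lines.

Some solution has rank $d$ on any given $T_j$, say $T_1$. To see this, require both forms of plane $\nu$ to vanish on the $T_j$ with $j\in J_\nu\setminus\{1\}$, and $f(M_1)$ to vanish on $T_1$. This leaves $q-h=d$ free forms. (If $q$ is odd, the unpaired form has $J_\nu=\emptyset$.) Each is arbitrary on $\bar T_1$, except that it must vanish on the at most 58 basis vectors shared with its set $J_\nu$.

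Any more than $d-58$ of these forms include two with disjoint sets $J_\nu$, because $J_\nu$ meets the sets of at most $4h<d/2$ forms. The spaces allowed for two such forms span $\bar T_1^*$. Thus any $l$ of the $d$ allowed spaces span at least $l$ dimensions. By Rado's theorem on independent transversals, the forms can be chosen independent on $\bar T_1$.

Because the conditions are independent, the solutions form a vector bundle near the special $M_j$. So for general $M_j$ there is a solution of rank $d$ on every $T_j$. It is injective, since $\bigcap M_j=0$, and $f(T_j)$ is the annihilator of $M_j$. By part I the $W_j$ are general.

**IV.** Put $E_j=0$ in the cases where the $W_j$ are general. The space $I^\perp$ has dimension $q-m$ and meets each $W_j$ in dimension $\delta=d-m+i$. Let $\delta_j=\dim(I^\perp\cap E_j)$. Degenerating $I^\perp$ to a coordinate subspace shows that $\sum\delta_j\le2(q-m)$.

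For fixed $I$, the Schubert condition on $W_j/E_j$ has codimension $(\delta-\delta_j)i$. The space $I$ depends on $m(q-m)$ parameters, so

$$m(q-m)\ge i\big(t\delta-2(q-m)\big).$$

The lemma follows, because $i\le m$. □

**Proof of Theorem 6:** Suppose $\Sigma\ne0$. The triples $(x,w,H)$ with $(x,w)$ general form an irreducible variety, invariant under permutations of the points. For a general triple let $I$ be the image of $H$ and $m$ its dimension. By symmetry, $i=\dim(I\cap W_j^\perp)$ does not depend on $j$. It is positive because the $w_j$ span $C$.

Fix $x$. The space $I$ has a basis of vectors taken from the spaces $W_j^\perp$, so it depends on at most $m(h-i)$ parameters. Then $H$ takes $cm$ parameters, and each $w_j$ lies in a subspace of codimension $m-i$. Therefore

$$\dim\Sigma\le m(h-i)+cm-r(m-i).$$

Put $\xi=m/q$, $\eta=(m-i)/d$ and $\zeta=i/h$. Then $\xi=(d\eta+h\zeta)/q$ lies between $\eta$ and $\zeta$, and Lemma 5.2 gives $\xi(1-\xi)\ge4\zeta(1-\eta)$. This excludes $\eta<\zeta$. Hence $\eta(1-\zeta)\ge\xi(1-\xi)\ge4\zeta(1-\eta)$, and so $\eta-\zeta\ge\frac34\eta(1-\zeta)$. The bound above becomes

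$$\dim\Sigma\le\xi(cq-rd)+qh\,\xi(1-\zeta)-\frac{rdh}q(\eta-\zeta).$$

We have $4q^2\le3rd$, because $q\le\omega d$ and $\omega^2d=o(P)$. Thus $\dim\Sigma\le\xi(cq-rd)\le\max(0,N-rD)$. □

## 6 MODELS FAR FROM UNBALANCED

In this section we prove Theorem 7. Criticality gives $\rho=q/d+O(1)=P/D+O(1)$ and $\rho\ge\omega-2$.

### 6.1 PASSING CONDITIONS BETWEEN SLICES

Let $e_1,\dots,e_c$ be a basis of $C$, with indices taken cyclically. Divide the points into $c$ *bins*, with

$$m_l=\lfloor l\rho\rfloor-\lfloor(l-1)\rho\rfloor$$

points in bin $l$. For $j$ in bin $l$ put $w_j=e_l+\varepsilon c_je_{l+1}$, with distinct constants $c_j$.

Let $i\ne j$ lie in bin $l$. Suppose $z\in T_i$, $z'\in T_j$ and $z+z'\in\langle x_1,\dots,x_r\rangle$. Then the sum in Section 2.2 contains $z\otimes(w_i-w_j)$, and hence $z\otimes e_{l+1}$. We say that bin $l$ *passes on* $z$.

Let $S_l\subset V$ be spanned by all the $x_j$, the $T_j$ of bin $l$, and chosen vectors passed on by bin $l-1$. Letting $\varepsilon\to0$ gives $de+1\ge\sum\dim S_l$.

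We shall put some *special* points in special position, so that bin $l$ passes on exactly

$$o_l=K+d\lfloor l\rho\rfloor-\lfloor ld\rho\rfloor\in(K-d,K]$$

new vectors, for a convenient integer $K$. The other points are *ordinary* and stay general. The loads

$$\lambda_l=m_ld-o_l+o_{l-1}=\lfloor ld\rho\rfloor-\lfloor(l-1)d\rho\rfloor$$

differ by at most one and add up to $rd$. It is therefore enough to show that $\dim S_l\ge\min(P,r+\lambda_l)$.

Let $S_l^\circ$ be obtained from $S_l$ by omitting the ordinary points that play no other part in it. These can be added back as general points. Thus it is enough to prove

$$\dim S_l^\circ\ge\lambda_l+(\text{number of points retained}).\tag{3}$$

This is an open condition, so we may specialize separately for each $l$.

### 6.2 LONG FORMATS

By Theorem 2 we may assume $c\ge3$. Take $K=d$. For each $l$ take $o_l$ general translates of a subvariety $(\mathbb P^1)^3\subset X$ given by lines in three factors. On each take three general points $x,x',x''$. Put $x,x'$ in bin $l$ and $x''$ in bin $l+2$. Each bin receives at most $3d<m_l$ special points.

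The span of $(\mathbb P^1)^3$ is the direct sum of its tangent spaces at $x$ and $x'$. So $x''=z+z'$ with $z,z'$ in these spaces, and bin $l$ passes on $z$. In coordinates $x,x'$ are opposite basis vectors and $x''$ is the sum of all eight. One reads off that the triple contributes dimension $2d+2$ to $S_l^\circ$, $4$ to $S_{l+1}^\circ$, $d+3$ to $S_{l+2}^\circ$, and $3$ to the other slices. These are the amounts required by (3).

Each contribution lies in a general translate of the sum of the tangent spaces of $X$ at $x$ and $x'$. Specialize the ordinary points of bin $l$, two at a time, to further pairs of this kind. We then need the independence of at most $m_l/2+cd+1$ general translates of a space of dimension $2d+2$. Since $P=q+r$,

$$P-m_l(d+1)=\rho(c-1)+O(d).$$

Theorem 3 requires this to exceed a quantity that is $O(cd^2)$. It does, because $\rho\ge d^3-2$. This proves (3).

### 6.3 SHORT FORMATS

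We need one more independence criterion.

LEMMA 6.1
*Let $Y'\subset\mathbb P^{f_1-1}$ and $R\subset\mathbb P^{p-1}$ be Segre varieties, with $\dim R\ge1$. Put $m'=\lceil m/p\rceil$. Suppose that*

$$2m'\le\min(f_1,f_2),\qquad m'(f_1+f_2)+\min(m,m'\dim R)\le f_1f_2.$$

*Then $m$ general tangent spaces of $Y'\times\mathbb P^{f_2-1}\times R$ are independent.*

**Proof:** Enlarge the tangent spaces of $Y'$ to $\mathbb C^{f_1}$. Assign $m_z\le m'$ points $y_j\otimes u_j$ to each coordinate point $z$ of $R$. As in Section 6.1, let them approach $z$ at distinct speeds from the cyclically next coordinate of the first factor of $R$. Let $z^-$ be the predecessor of $z$.

In the matrix space over $z$, the limit contains the rows and columns of the points at $z$, of dimension $m_z(f_1+f_2-m_z)$. It contains all $m_{z^-}^2$ products $y_i\otimes u_j$ of points at $z^-$. These are independent of the former because $2m'\le\min(f_1,f_2)$. It also contains the general points $y_j\otimes u_j$ assigned to the other neighbours of $z$. The second hypothesis leaves room for them. The dimensions add up to $m(f_1+f_2-1+\dim R)$. □

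We now prove (3) for short formats. We first construct the special points, and then treat $k=3$ and $k\ge4$.

We have $D\le41c$ and $D\ge2b+1$. As $\rho\le ab/D+2/c$ and $a$ is large,

$$\rho\le a/2,\qquad m_l(d+1)\le(40/41+o(1))\,ab.\tag{4}$$

Put $a'=n_{k-2}$, and note that $D\ge3a'-2$.

**I. The special points.** By a *line* we mean a line of $Y$ in the direction of its last factor. A line of *size* $\delta$ carries $\delta$ special points $y_j\otimes u_j$, with $y_j$ general on the line and $u_j$ general.

Suppose two of these points lie in bin $l$. Then $\ell\otimes B$ lies in the sum of their tangent spaces, where $\ell\subset A$ is the span of the line. So the bin passes on vectors which, together with $x_j$, span $\ell\otimes u_j$ for every point $j$ on the line. This gives $\delta$ new vectors. For $k=3$ we also pass on all $y_i\otimes u_j$ with $i\ne j$ in the bin. Summing over such pairs in the bin, we have

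$$o_l=\sum\delta\quad(k\ge4),\qquad o_l=m_l(m_l-1)+\sum(\delta-2)\quad(k=3).$$

Put $\delta_0=\lfloor b/1000\rfloor$. Choose integers $v_1,\dots,v_g\le\delta_0$, with $g=O(\log d)$, whose subset sums cover $0,\dots,2d$. For each $i$ take $\lceil4c/\delta_0\rceil+3$ general lines of size $\delta_0$, and as many of size $\delta_0+v_i$. Give each bin $g$ pairs, the $i$th on one of the lines taken for $i$. The choice of sizes realizes the prescribed $o_l$ for a suitable $K$. For $k=3$ we use here that the values of $m_l(m_l-1)$ differ by at most $2\rho\le d$.

We require that no line meets two consecutive bins. The pairs can be chosen greedily in this way, since in each family at most $3c/\delta_0$ lines are full and at most two are used by neighbouring bins.

The other $O(gc)$ special points are placed singly. Each goes to a bin with the fewest special points, among the bins that neither meet its line nor are next to one that does. At most $6\delta_0\le c/2$ bins are excluded. Hence each bin receives $O(g)=o(\rho)$ special points.

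The number of lines is $O(gc/b)=O(ga/\rho)=o(a)$, and $Y$ has at least $a/3$ disjoint coordinate lines. By (4), the spans of all the lines and the ordinary $y_j$ of any one bin are therefore independent.

**II. Columns.** Fix $l$. We specialize some of the $u_j$ to basis vectors of $B$. We call the copy of $A$ over a basis vector a *column*. Each special point of bin $l$ gets a private column. For $k=3$, so does every point of bins $l$ and $l-1$. The other special points share $2\delta_0$ columns, with distinct columns for the points of any one line.

A shared column contains the $y_j$ of bin $l$. From each line it contains at most one further point, or the whole span if the line was passed on. By part I, the only relations arise when that further point lies on a line with a pair in bin $l$. There is one relation for each such point.

**III. The case $k=3$.** There are enough columns, since $2\rho\le(2/3+o(1))b$. A private column of bin $l$ is full, and the other $m_l-1$ points of the bin give one relation each in it. A private column of bin $l-1$ contains the $y_j$ of both bins. They are independent, since $m_l+m_{l-1}\le\lceil2\rho\rceil\le a$. Unused columns contain only the $y_j$ of bin $l$. The number of relations is thus exactly $o_l$, which proves (3).

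**IV. The case $k\ge4$.** A private column contains one tangent space of $Y$ and the other $y_j$ of the bin. At least $a/8$ disjoint coordinate lines miss the tangent space at a coordinate point. Also $\alpha+m_l\le\lfloor a/2\rfloor+\lceil a/2\rceil=a$. So there is one relation if the owner of the column belongs to a pair, and none otherwise. With part II this accounts for exactly $o_l$ relations.

Let $B_2$ be spanned by the unused basis vectors. Its dimension is $b_2\ge0.997b$. Put $m=m_l$. By (4), $m(d+1)\le0.98\,ab_2$. It remains to show that the following subspaces of $A\otimes B_2$ are independent: the tangent spaces of $Y\times\mathbb P(B_2)$ at the ordinary points of the bin, and the spaces $y_j\otimes B_2$ for its special points.

If $m\le b_2$, give the ordinary points private columns as well, and argue as above.

If $a'\le g^2$, then $\alpha\le g^2\log_2a=a^{o(1)}$. Spread the ordinary points evenly over the $b_2$ columns. Each column contains at most $m/b_2+1$ general tangent spaces of $Y$, $O(g)$ general lines, and at most $m$ general points. Enlarge each line to a tangent space. The total dimension is at most $(0.98+o(1))a$, so Theorem 3 gives independence.

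Finally let $m>b_2$ and $a'>g^2$. Put $a_1=a/a'$. In the last factor of $Y$, specialize the special points of the bin to distinct basis vectors. Put the ordinary points in the span of the other $a_2=(1-o(1))a'$ basis vectors. Over each special basis vector we have a space of dimension $a_1b_2$. It contains one copy of $B_2$ and at most $m\le(1/3+o(1))a_1b$ general points. These are independent, as $a_1\ge2$.

We are left with at most $m$ general tangent spaces in the format $(n_1,\dots,n_{k-3},a_2,b_2)$. There are three cases.

- If $a\ge10^4d$, then $(d+1)^2\le0.005\,ab_2$, and Theorem 3 applies.
- If $\alpha\ge b/100$, apply Lemma 6.1 with $(f_1,f_2)=(a_2,b_2)$ and with $R$ the first $k-3$ factors. Here $m'=a'b/D+O(1)$. The first hypothesis follows from $D\ge\max(2.01b-1,\,3a'-2)$. The second follows from $m'(d+2)\le(40/41+o(1))a'b$.
- Otherwise apply Lemma 6.1 with $Y'$ the first $k-3$ factors, $(f_1,f_2)=(a_1,a_2)$ and $R=\mathbb P(B_2)$. Here $a'\le b/50$, $a_1=o(b)$ and $m'\le2m/b_2\le1.1\,a/b=O(1)$. Thus $2m'\le\min(a_1,a_2)$ and $m'(a_1+a_2)+m\le0.6\,a\le a_1a_2$.

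This proves (3) and completes the proof of Theorem 7. □

## 7 DIMENSION OF HLC MODELS

In this section we draw the consequences of Theorem 4.

COROLLARY 7.1
*Apart from finitely many LC models, $de=db-1$ for exceptional models and $de=db$ for all others.*

**Proof:** Always $de\le db$. In cases 1 and 3 of Theorem 4, $de$ equals one of the numbers whose minimum is $db$. For an exceptional model, merging the observed variables into two gives dimension $dc$ or $ds$. Hence $db=\min(ds,dc)$. □

An HLC model is a tree whose leaves are observed and whose inner nodes are hidden. Each hidden node forms a local LC model $M_i$ with its neighbours. Kočka & Zhang (2002) showed that every HLC model is equivalent to a *regular* one, and that a regular model $M$ satisfies

$$ds(M)-de(M)=\sum_i\big(ds(M_i)-de(M_i)\big)$$

(see also Zhang & Kočka 2004).

COROLLARY 7.2
*Let $M$ be a regular HLC model with no local model in the finite set excluded by Theorem 4. Let $x$ be the number of its exceptional local models. Then*

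$$de(M)=ds(M)-\sum_i\big(ds(M_i)-db(M_i)\big)-x.$$

*There is a deterministic algorithm that computes the effective dimension of every regular HLC model in time polynomial in the number of nodes and the logarithms of the cardinalities.*

**Proof:** The formula follows from Corollary 7.1. The algorithm evaluates Theorem 4 at each hidden node and reads the finitely many excluded models from a fixed table. □

The least $r$ with $de=dc$ is the rank of a general complex tensor of the given format. Theorem 4 therefore also gives the following. For $k=3$ it confirms the conjecture of Friedland (2012) up to finitely many formats.

COROLLARY 7.3
*In all but finitely many formats, the generic rank is $\min(c,P)$ if $c>P-d$. Otherwise it is $\lceil N/D\rceil$, except in the formats $(3,b,b)$ with $b$ odd, where it is larger by one.*

## 8 CONCLUSIONS

Scores with dimension correction need the effective dimension of each candidate model. For LC models we have shown that an explicit formula gives this number in all but finitely many cases. The two discrepancies observed by Kočka & Zhang are the first members of the only infinite families on which their bound fails. The result carries over to HLC models through their local LC models.

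The finite set that we exclude is not empty, since it contains 5:3,4,4. The conjecture of Abo, Ottaviani & Peterson says that it contains nothing else. We have not evaluated the constants in Sections 5 and 6, and they are far too large for the remaining models to be checked by computer. Lowering them is the remaining step towards the full conjecture.

## References

Abo, H., Ottaviani, G. & Peterson, C. (2009). Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.* 361, 767–792.

Atiyah, M. F. (1957). Vector bundles over an elliptic curve. *Proc. London Math. Soc.* 7, 414–452.

Blomenhofer, A. T. & Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

Bürgisser, P., Clausen, M. & Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.

Catalisano, M. V., Geramita, A. V. & Gimigliano, A. (2002). Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra Appl.* 355, 263–285.

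Catalisano, M. V., Geramita, A. V. & Gimigliano, A. (2011). Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *J. Algebraic Geom.* 20, 295–327.

Choe, I. & Hitching, G. H. (2010). Secant varieties and Hirschowitz bound on vector bundles over a curve. *Manuscripta Math.* 133, 465–477.

Friedland, S. (2012). On the generic and typical ranks of 3-tensors. *Linear Algebra Appl.* 436, 478–497.

Geiger, D., Heckerman, D. & Meek, C. (1996). Asymptotic model selection for directed networks with hidden variables. *Proc. UAI-96*.

Geiger, D., Heckerman, D., King, H. & Meek, C. (2001). Stratified exponential families: graphical models and model selection. *Ann. Statist.* 29, 505–529.

Kočka, T. & Zhang, N. L. (2002). Dimension correction for hierarchical latent class models. *Proc. UAI-02*.

Lickteig, T. (1985). Typical tensorial rank. *Linear Algebra Appl.* 69, 95–120.

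Schofield, A. (1992). General representations of quivers. *Proc. London Math. Soc.* 65, 46–64.

Strassen, V. (1983). Rank and optimal computation of generic tensors. *Linear Algebra Appl.* 52/53, 645–685.

Vannieuwenhoven, N., Vandebril, R. & Meerbergen, K. (2015). A randomized algorithm for testing nonsingularity of structured matrices with an application to asserting nondefectivity of Segre varieties. *IMA J. Numer. Anal.* 35, 289–324.

Zhang, N. L. & Kočka, T. (2004). Effective dimensions of hierarchical latent class models. *J. Artificial Intelligence Res.* 21, 1–17.
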